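\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dR}{\mathrm{d}_R}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Optimal Two-Point Rules for Non-Stationary\\ Correlation Functions on Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The non-stationary correlation functions that Alegr\'ia (2026) introduced on linear networks contain a prefactor that decorrelates sites with different ranges, however close they are. We determine how much of this loss is unavoidable for two-point rules. These compute a correlation from two local ranges and the resistance distance, and reduce to a given non-constant completely monotone profile when the ranges agree. Among the rules that are valid on every network for every range function $a$ with energy $\int|(\sqrt a)'|^2\le E$, there is a pointwise largest one, which we give explicitly. A Lipschitz bound on $a$, however small, allows no gain over arbitrary $a$. For the Cauchy profiles $(1+r)^{-\lambda}$ the prefactor disappears at $E=2$, and this constant is already sharp on large square grids. On a given network, the model $\varphi(\dR(s,t)/\sqrt{a(s)a(t)})$ is valid for all completely monotone $\varphi$, including the exponential, if and only if $\sqrt a$ satisfies one explicit quadratic inequality involving the tau constant of the network. Finally, no $C^2$ rule without a prefactor is valid for a continuous range function of infinite energy.
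\end{abstract}

\section{Introduction}

Measurements taken along streets or rivers are often correlated over long distances in one part of the domain and over short distances in another. The domain in such problems is a linear network $\LL$, a connected union of finitely many closed segments in $\mathbb{R}^2$ that meet only at their endpoints. A centered Gaussian random field (GRF) on $\LL$ is specified by a positive semidefinite function on $\LL\times\LL$. We work with correlation functions, since a variance function can be restored afterwards.

We call $\varphi$ a \emph{profile} if it is non-constant and completely monotone on $[0,\infty)$, with $\varphi(0)=1$. \citet{AMR} proved that $\varphi(\dR(s,t))$ is a correlation function for every profile, where $\dR$ is the resistance metric; see \citet{BS} for a recent extension. To let the range vary, \citet{Ale} adapted the construction of \citet{Pac} and \citet{PS}. For any function $a:\LL\to(0,\infty)$ and any probability measure $F$ on $(0,\infty)$, his Theorem 3.1 shows that
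\begin{equation}\label{alegria}
\rho^F(x,y,r)=\frac{(xy)^{1/4}}{\sqrt{\alpha}}\int_0^\infty\Big(1+\frac{vr}{\alpha}\Big)^{-1/2}\dd F(v),\qquad \alpha=\frac{x+y}{2},
\end{equation}
is a correlation function when evaluated at $x=a(s)$, $y=a(t)$ and $r=\dR(s,t)$. The main alternative uses stochastic partial differential equations with variable coefficients \citep{BRS,LMF}. The attraction of (\ref{alegria}) is that each correlation is computed from just three numbers.

The prefactor $(xy)^{1/4}/\sqrt\alpha$ has a side effect, familiar from the Euclidean case \citep{Pac}. Take $F=\delta_1$ and two sites at distance $1$. Their correlation is $0.995$ if $a=100$ at both sites, and $0.9998$ if $a=2500$ at both. It drops to $0.620$ if $a=100$ at one site and $a=2500$ at the other. It is natural to ask how much of this drop is forced by positive semidefiniteness.

We first answer the question for formulas in $(x,y,r)$ that must work on all networks. For each profile there is a largest such formula. If $a$ is arbitrary, or is only subject to a Lipschitz bound, then (\ref{alegria}) is the largest exactly when $F$ is a point mass. A bound $E$ on the Dirichlet energy of $\sqrt a$ does allow an improvement: the best possible one is to subtract $(\sqrt x-\sqrt y)^2/E$ from the distance. For $F=\delta_1$ and $E=2$, this removes the prefactor altogether.

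We then fix the network and study the model $\varphi(\dR(s,t)/\sqrt{a(s)a(t)})$, which has no prefactor. We characterize the functions $a$ for which it is valid for every profile. They form an infinite-dimensional family on every network. This yields non-stationary exponential models in closed form, whereas the profiles in (\ref{alegria}) cannot decay faster than $r^{-1/2}$.

Several ingredients come from earlier work. Joining local models through square roots of spectral or mixing densities is an idea of \citet{PH} and \citet{Stein}. Sufficient conditions for Stieltjes-type kernels of any order are given by \citet{Men} and \citet{DS}. Star-shaped networks were used by \citet[Section 5]{AMR} to constrain isotropic models. Dividing a squared distance by a product of local scales is the device of \citet{ZP} in spectral clustering, where positive semidefiniteness is not required. To our knowledge, the energy correction, the matching upper bounds and the characterization on a given network are new.

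Section \ref{sec:metric} collects the facts we need about $\dR$. Section \ref{sec:main} contains the optimal rules, examples and the threshold on square grids. Section \ref{sec:ext} treats a given network, and Section \ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\section{Resistance metric}\label{sec:metric}

Regard each segment $\ell$ as a wire whose resistance is its length $|\ell|$. Then $\dR(s,t)$ is the effective resistance between $s$ and $t$, and on a tree it equals the path length. \citet{AMR} construct it as $\dR(s,t)=\mathrm{var}[A(s)-A(t)]$. The auxiliary GRF $A$ is the linear interpolation of a Gaussian vector on the vertices, plus an independent Brownian bridge on each segment. In particular, in the arc length coordinate of a single segment,
\begin{equation}\label{edge}
\dR(s,t)=|s-t|-\kappa(s-t)^2
\end{equation}
for a constant $\kappa\ge0$ depending on the segment.

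Let $H^1(\LL)$ be the space of continuous functions that are absolutely continuous on each segment, with square integrable derivative. Put $\EE(u,v)=\int_\LL u'v'$, and call $\EE(u)=\EE(u,u)$ the \emph{energy} of $u$. We set $\EE(u)=\infty$ if $u\notin H^1(\LL)$. The quotient $\mathcal H$ of $H^1(\LL)$ by the constants is a Hilbert space under $\EE$.

The \emph{canonical measure} $\mu$ of \citet[Theorem 2.11]{CR} is a signed measure of total mass one. It has mass $1-\deg(v)/2$ at each vertex $v$, and it spreads mass $1-\dR(v,v')/|\ell|$ uniformly over each segment $\ell$ with endpoints $v,v'$. Write $\mu(u)=\int u\dd\mu$ and $\Phi_s=-\frac12\dR(\cdot,s)$. \citet[Theorem 14.1 and Lemma 14.4]{BR} show that the Laplacian of $\Phi_s$ is $\delta_s-\mu$ and that the \emph{tau constant} $\tau=\EE(\Phi_s)>0$ does not depend on $s$. After an integration by parts, the first statement reads
\begin{equation}\label{repro}
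u(s)=\mu(u)+\EE(u,\Phi_s),\qquad u\in H^1(\LL),\ s\in\LL .
\end{equation}
A tree of total length $L$ has $\tau=L/4$, and a cycle has $\tau=L/12$. In general, $\tau$ is a finite sum over the segments \citep[Section 2]{Cin}.

Applying (\ref{repro}) to $u=\Phi_s-\Phi_t$ and to $u=\Phi_s$ gives
\begin{equation}\label{sphere}
\EE(\Phi_s-\Phi_t)=\dR(s,t),\qquad \EE(\Phi_s,\Phi_t)=\tau-\tfrac12\dR(s,t),\qquad \mu\big(\dR(\cdot,s)\big)=2\tau .
\end{equation}

A \emph{variogram} is a symmetric function $\gamma$ that vanishes on the diagonal and satisfies $\sum c_ic_j\gamma(s_i,s_j)\le0$ whenever $\sum c_i=0$. By \citet{Sch}, $e^{-w\gamma}$ is then positive semidefinite for all $w\ge0$, and hence so is $\varphi(\gamma)$ for every profile. The next observation shows that there is room to shorten $\dR$.

\begin{lem}\label{lem:short}
If $0<E<\infty$ and $\EE(u)\le E$, then $\dR(s,t)-[u(s)-u(t)]^2/E$ is a nonnegative variogram.
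\end{lem}

Indeed, the quadratic form $q(v)=\EE(v)-\EE(u,v)^2/E$ is nonnegative by the Cauchy--Schwarz inequality. By (\ref{repro}) and (\ref{sphere}), the function in the lemma equals $q(\Phi_s-\Phi_t)$.

\section{Optimal non-stationary correlation functions}\label{sec:main}

\subsection{Main result}

A \emph{rule} with profile $\varphi$ is a real function $\rho(x,y,r)$, symmetric in $x,y>0$, such that $\rho(x,x,r)=\varphi(r/x)$ for $r\ge0$. No regularity is assumed. The rule is \emph{valid} for a class of pairs $(\LL,a)$ if
$$K(s,t)=\rho\big(a(s),a(t),\dR(s,t)\big),\qquad s,t\in\LL,$$
is positive semidefinite for each pair in the class. It need only be defined on the triples $(x,y,r)$ that occur in that class. For $E,\varepsilon\in(0,\infty)$ we consider two classes, in both of which the network is arbitrary:
$$\mathcal C_E=\big\{(\LL,a):\EE(\sqrt a)\le E\big\},\qquad \mathcal S_\varepsilon=\big\{(\LL,a):|a(s)-a(t)|\le\varepsilon\,\dR(s,t)\text{ for all }s,t\big\}.$$
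Since $a$ has units of length, $E$ and $\varepsilon$ are dimensionless.

By Bernstein's theorem, $\varphi(r/x)=\int e^{-wr}\dd G_x(w)$ for a unique probability measure $G_x$ on $[0,\infty)$. If two finite measures $\nu_1,\nu_2$ have densities $n_1,n_2$ with respect to a measure $\nu$, let $\sqrt{\nu_1\nu_2}$ be the measure with density $\sqrt{n_1n_2}$. It does not depend on $\nu$. Define
\begin{equation}\label{optimal}
\rho_\infty(x,y,r)=\int_{[0,\infty)} e^{-wr}\dd\sqrt{G_xG_y}(w),\qquad
\rho_E(x,y,r)=\rho_\infty\Big(x,\,y,\,r-\frac{(\sqrt x-\sqrt y)^2}{E}\Big).
\end{equation}

\begin{thm}\label{thm:main}
Let $\varphi$ be a profile and let $E,\varepsilon\in(0,\infty)$.
\begin{enumerate}
\item[(i)] The rule $\rho_E$ is valid for $\mathcal C_E$. Every rule $\rho$ with profile $\varphi$ that is valid for $\mathcal C_E$ satisfies
$$|\rho(x,y,r)|\le\rho_E(x,y,r)\qquad\text{whenever } r\ge(\sqrt x-\sqrt y)^2/E.$$
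\item[(ii)] The rule $\rho_\infty$ is valid for all pairs $(\LL,a)$. Every rule $\rho$ with profile $\varphi$ that is valid for $\mathcal S_\varepsilon$ satisfies
$$|\rho(x,y,r)|\le\rho_\infty(x,y,r)\qquad\text{whenever } r\ge|x-y|/\varepsilon.$$
\end{enumerate}
Both upper bounds hold even if validity is required only on trees.
\end{thm}

The proof is in Appendix \ref{app:main}. The conditions on $r$ exclude only triples that never occur in the class; for (i), this is Lemma \ref{lem:short}. Thus slow variation of $a$ permits no gain at all, while a bound on the energy permits exactly the shift in (\ref{optimal}).

The following proposition, proved in the same appendix, compares (\ref{alegria}) with the optimum for its own profile $\varphi(r)=\int(1+vr)^{-1/2}\dd F(v)$.

\begin{proposition}\label{prop:compare}
If $F$ is a point mass, then $\rho^F=\rho_\infty$. Otherwise, $\rho^F(x,y,r)<\rho_\infty(x,y,r)$ for all $x\ne y$ and $r\ge0$.
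\end{proposition}

\subsection{Examples}

Write $\tilde r=r-(\sqrt x-\sqrt y)^2/E$, with $\tilde r=r$ when $E=\infty$.

\begin{example}\label{ex:cauchy}
For $\varphi(r)=(1+r)^{-\lambda}$, $\lambda>0$, the measure $G_x$ is the gamma law with shape $\lambda$ and rate $x$. Hence
\begin{equation}\label{cauchy}
\rho_E(x,y,r)=\Big(\frac{\sqrt{xy}}{\alpha+\tilde r}\Big)^{\lambda},\qquad\text{and in particular}\qquad \rho_2(x,y,r)=\Big(1+\frac{r}{\sqrt{xy}}\Big)^{-\lambda}.
\end{equation}
The case $\lambda=1/2$, $E=\infty$ is (\ref{alegria}) with $F=\delta_1$. The rule $\rho_2$ has no prefactor, and it always lies between the isotropic values $\varphi(r/x)$ and $\varphi(r/y)$. By Theorem \ref{thm:main}, it is valid for $\mathcal C_E$ if and only if $E\le2$.
\end{example}

\begin{example}
Let $\mathrm{d}F(v)=e^{-v}\dd v$, as in Example 3.2 of \citet{Ale}, so that $\varphi(r)=\sqrt{\pi/r}\,e^{1/r}\,\mathrm{erfc}(r^{-1/2})$. The density of $G_x$ is $\sqrt{x/w}\,e^{-2\sqrt{xw}}$, and
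$$\rho_E(x,y,r)=\frac{(xy)^{1/4}}{\sqrt m}\,\varphi\Big(\frac{\tilde r}{m}\Big),\qquad m=\Big(\frac{\sqrt x+\sqrt y}{2}\Big)^2 .$$
Even for arbitrary $a$, the arithmetic mean in (\ref{alegria}) can therefore be replaced by the smaller mean $m$.
\end{example}

\begin{example}\label{ex:exp}
For $\varphi(r)=e^{-\sqrt r}$, the density of $G_x$ is $(4\pi xw^3)^{-1/2}e^{-1/(4xw)}$, and
$$\rho_E(x,y,r)=\frac{\sqrt m}{(xy)^{1/4}}\exp\big(-\sqrt{\tilde r/m}\big),\qquad m=\frac{2xy}{x+y}.$$
In contrast, $\varphi(r)=e^{-r}$ gives $G_x=\delta_{1/x}$, so $\rho_E(x,y,r)=0$ for $x\ne y$. An exponential rule that is valid for $\mathcal C_E$ or $\mathcal S_\varepsilon$ must make sites with different ranges uncorrelated, however small $E$ or $\varepsilon$ is.
\end{example}

\subsection{Illustration on square grids}

The trees behind Theorem \ref{thm:main} have vertices of very large degree. For the Cauchy rules, the same threshold appears on an ordinary street grid with a slowly varying range. Let $\LL_n$ have vertex set $\{1,\dots,n\}^2$, with unit segments joining nearest neighbors. Given a positive function $\bar a\in C^1([0,1]^2)$, put
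$$a_n(s)=\bar a\Big(\frac{s-(1/2,1/2)}{n}\Big),\qquad I=\int_{[0,1]^2}\big|\nabla\sqrt{\bar a}\big|^2 .$$
For $E\ge2$ we have $\alpha+\tilde r\ge\sqrt{xy}+r$, so (\ref{cauchy}) makes sense for every $r\ge0$.

\begin{thm}\label{thm:grid}
Let $\lambda>0$ and $2\le E<\infty$, and let $K_n$ be the function obtained by applying the rule $\rho_E$ of (\ref{cauchy}) to $(\LL_n,a_n)$. If $I<E$, then $K_n$ is positive semidefinite for all large $n$. If $I>E$, then for all large $n$ it fails to be positive semidefinite, even on the vertices.
\end{thm}

Appendix \ref{app:grid} contains the proof. In particular, the prefactor can be dropped on large grids when $I<2$, but not when $I>2$.

\section{Extensions to a given network}\label{sec:ext}

\subsection{Removing the prefactor}

More is possible when the admissible range functions may depend on the network. Fix $\LL$ and a function $a:\LL\to(0,\infty)$, and put
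$$u=\sqrt a,\qquad D(s,t)=\frac{\dR(s,t)}{u(s)u(t)} .$$

\begin{thm}\label{thm:cone}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The function $u$ belongs to $H^1(\LL)$ and
\begin{equation}\label{cone}
\tau\int_\LL|u'|^2\le\Big(\int_\LL u\dd\mu\Big)^2 .
\end{equation}
\item[(b)] The function $\varphi(D)$ is positive semidefinite for every profile $\varphi$.
\item[(c)] For some profile with $\varphi'(0)$ finite, $\varphi(D/c)$ is positive semidefinite for every $c>0$.
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:cone}. Statement (b) covers the exponential model and the Mat\'ern models with smoothness at most $1/2$ \citep[Table 1]{AMR}, which should be compared with Example \ref{ex:exp}. Statement (c) shows that (\ref{cone}) is necessary even for the single profile $(1+r)^{-1/2}$, as soon as the overall scale of $a$ is a free parameter.

\begin{example}
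Let $t_1,\dots,t_k\in\LL$, $\beta_0>0$ and $\beta_1,\dots,\beta_k\ge0$, and take
$$u(s)=\beta_0+\sum_{j=1}^k\beta_j\,\dR(s,t_j).$$
The range then grows with the distance from the centers $t_j$. By (\ref{sphere}) and the triangle inequality in $\mathcal H$, we have $\sqrt{\tau\EE(u)}\le2\tau\sum_{j\ge1}\beta_j\le\mu(u)$. So (\ref{cone}) holds on every network, with no further constraint on the parameters. It also holds for $u=v+\beta_0$, for any $v\in H^1(\LL)$, once $\beta_0$ is large enough.
\end{example}

\begin{example}
On a segment $[0,L]$, condition (\ref{cone}) reads $L\int|u'|^2\le[u(0)+u(L)]^2$, which every positive affine $u$ satisfies. If the two sites of the Introduction are the ends of a unit segment, their correlation can thus be $0.999$ instead of $0.620$. On a cycle of length $L$, the function $u(s)=1+\beta\cos(2\pi s/L)$ satisfies (\ref{cone}) if and only if $|\beta|\le\sqrt6/\pi$. At this limit, $\max a/\min a$ is about $65$.
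\end{example}

For the Cauchy profiles, the energies allowed by Example \ref{ex:cauchy} and by Theorem \ref{thm:cone} can be added. This is also proved in Appendix \ref{app:cone}.

\begin{proposition}\label{prop:sum}
If $u\in H^1(\LL)$ and $\EE(u)\le2+\mu(u)^2/\tau$, then $(1+D)^{-\lambda}$ is positive semidefinite for every $\lambda>0$.
\end{proposition}

\subsection{Stochastic representation}

By (\ref{sphere}), the field $A^\circ=A-\mu(A)$ has covariance $\tau-\dR(s,t)/2=\EE(\Phi_s,\Phi_t)$. By (\ref{repro}), the $\Phi_s$ span a dense subspace of $\mathcal H$. Hence $\Phi_s\mapsto A^\circ(s)$ extends to a linear isometry from $\mathcal H$ into a space of Gaussian variables. Let $U$ be the image of $u$. If $u$ is affine on each segment, then $U$ is the sum of $[u(v)-u(v')][A(v)-A(v')]/|\ell|$ over the segments $\ell$, with endpoints $v,v'$.

\begin{proposition}\label{prop:rep}
Let $u\in H^1(\LL)$ be non-constant and satisfy (\ref{cone}), so that $\EE(u)\theta^2-2\mu(u)\theta+\tau=0$ has a real root $\theta$. Then the GRF
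$$Y(s)=\frac{A^\circ(s)+\theta U}{u(s)}$$
satisfies $\mathrm{var}[Y(s)-Y(t)]=D(s,t)$. If $W\sim G_1$, $\Theta$ is uniform on $(0,2\pi)$, and $W,\Theta,A$ are independent, then $\sqrt2\cos(\sqrt{2W}\,Y(s)+\Theta)$ has mean zero and covariance $\varphi(D)$.
\end{proposition}

See Appendix \ref{app:cone} for the proof. The cosine field is that of the spectral method of \citet{AEFP}, with $Y$ in place of $A$. Each elementary field still uses a single copy of $A$.

\subsection{Rough range functions}

Each of our improvements through the distance requires finite energy. On any one network, this is necessary for removing the prefactor, whichever smooth formula is used.

\begin{thm}\label{thm:rough}
Let $\rho$ be a rule of class $C^2$ on $(0,\infty)^2\times[0,\infty)$ such that $\rho(x,y,0)=1$ for all $x,y$. Let $a:\LL\to(0,\infty)$ be continuous. If $\rho(a(s),a(t),\dR(s,t))$ is positive semidefinite, then $\EE(\sqrt a)<\infty$.
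\end{thm}

We prove this in Appendix \ref{app:rough}. Since $\EE(\sqrt{ca})=c\,\EE(\sqrt a)$, Example \ref{ex:cauchy} supplies a converse. For continuous $a$ and $\lambda>0$, the function $(1+D/c)^{-\lambda}$ is positive semidefinite for some $c>0$ if and only if $\EE(\sqrt a)<\infty$.

\section{Discussion}\label{sec:disc}

Among two-point rules that work on all networks, the Cauchy model of \citet{Ale} is optimal for arbitrary range functions, and it stays optimal under any Lipschitz bound. His mixtures are not optimal, and (\ref{optimal}) gives their best replacement. Under an energy bound, the further gain is exactly a shift of the distance. On a given network, a single quadratic inequality decides whether the geometric mean of the ranges can be used with all profiles and no prefactor.

The results have limitations. The upper bounds concern two-point rules and say nothing about models in which $K(s,t)$ depends on the whole function $a$, such as those defined by differential equations. The energy is a global quantity, so the gain in (\ref{optimal}) is small when $a$ oscillates throughout a large network, and (\ref{cone}) can be restrictive there. For one profile at one fixed scale on one network, we have not characterized the admissible $a$; Proposition \ref{prop:sum} is only a sufficient condition. Whether the larger correlations improve prediction is an empirical question that we have not examined.

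\section*{Appendices}
\appendix

\section{Proofs of Theorem \ref{thm:main} and Proposition \ref{prop:compare}}\label{app:main}

We use the Bernstein--Widder theorem \citep[Section 4.4]{BCR}. It states that a bounded continuous $f:[0,\infty)\to\mathbb R$, for which $(p,q)\mapsto f(p+q)$ is positive semidefinite, is the Laplace transform of a unique finite positive measure on $[0,\infty)$.

\begin{lem}\label{lem:hankel}
Let $M(r)$, $r\ge0$, be real symmetric $2\times2$ matrices such that $((i,p),(j,q))\mapsto M_{ij}(p+q)$ is positive semidefinite on $\{1,2\}\times[0,\infty)$. If $M_{11}$ and $M_{22}$ are the Laplace transforms of finite positive measures $\nu_1$ and $\nu_2$ on $[0,\infty)$, then $|M_{12}(r)|\le\int e^{-wr}\dd\sqrt{\nu_1\nu_2}(w)$ for all $r\ge0$.
\end{lem}

\begin{proof}
Write $M_{ij}(p+q)=\langle e_i(p),e_j(q)\rangle$ in a Hilbert space. Since $M_{ii}$ is bounded and continuous, so is $e_i$, and therefore so is $M_{12}$. For each $c\in\mathbb R^2$, the function $c^\top Mc$ is then the Laplace transform of a finite positive measure. By polarization, $M_{12}$ is the Laplace transform of a finite signed measure $\nu_{12}$. By uniqueness, $c_1^2\nu_1+2c_1c_2\nu_{12}+c_2^2\nu_2\ge0$. Take densities $n_1,n_{12},n_2$ with respect to a common measure and let $c$ range over $\mathbb Q^2$. This gives $|n_{12}|\le\sqrt{n_1n_2}$ almost everywhere.
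\end{proof}

\emph{Validity.} Let $\gamma$ be the variogram of Lemma \ref{lem:short} for $u=\sqrt a$, or $\gamma=\dR$ if $E=\infty$. Given sites $s_1,\dots,s_N$, let $g_k$ be the density of $G_{a(s_k)}$ with respect to $\nu=\sum_kG_{a(s_k)}$. Then
$$K(s_k,s_l)=\int\sqrt{g_k(w)}\sqrt{g_l(w)}\,e^{-w\gamma(s_k,s_l)}\dd\nu(w),$$
and the integrand is a positive semidefinite matrix for each $w$.

\emph{Upper bound in (i).} The case $x=y$ is trivial, so let $x\ne y$ and $r_0=(\sqrt x-\sqrt y)^2/E$. Put
$$M_{11}(r)=\varphi(r/x),\qquad M_{22}(r)=\varphi(r/y),\qquad M_{12}(r)=M_{21}(r)=\rho(x,y,r_0+r).$$
Fix finitely many points $(i_k,p_k)\in\{1,2\}\times[0,\infty)$ and real numbers $c_k$.

Take a horizontal segment of length $r_0$, with left endpoint $o_1$ and right endpoint $o_2$. Attach $n$ branches pointing left to $o_1$ and $n$ branches pointing right to $o_2$, all longer than $\max_kp_k$. Let $a=x$ on the left branches and $a=y$ on the right branches, with $\sqrt a$ affine on the central segment. This tree is a linear network, and $\EE(\sqrt a)=E$.

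Let $s_{k,l}$ be the point at distance $p_k$ from $o_{i_k}$ on the $l$-th branch at $o_{i_k}$. Then
\begin{equation}\label{offdiag}
K(s_{k,l},s_{k',l'})=M_{i_ki_{k'}}(p_k+p_{k'})\qquad\text{for } l\ne l'.
\end{equation}
Evaluate the quadratic form of $K$ with weight $c_k/n$ at $s_{k,l}$. The terms with $l=l'$ contribute $O(1/n)$, because $|K|\le1$. Letting $n\to\infty$ gives $\sum_{k,k'}c_kc_{k'}M_{i_ki_{k'}}(p_k+p_{k'})\ge0$. Lemma \ref{lem:hankel} now yields $|\rho(x,y,r_0+r)|\le\rho_\infty(x,y,r)$ for all $r\ge0$, as claimed.

\emph{Upper bound in (ii).} Let $x\neq y$ and $r_0=|x-y|/\varepsilon$, and take a star with $2n$ sufficiently long branches. On $n$ of them, called type 1, let $a=x$. On the others, called type 2, let $a$ move affinely from $x$ at the center to $y$ at distance $r_0$, and then stay constant. This pair belongs to $\mathcal S_\varepsilon$.

Place $s_{k,l}$ on the $l$-th branch of type $i_k$, at distance $p_k$ from the center if $i_k=1$ and at distance $r_0+p_k$ if $i_k=2$. Then (\ref{offdiag}) holds with
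$$M_{11}(r)=\varphi(r/x),\qquad M_{22}(r)=\varphi\big((2r_0+r)/y\big),\qquad M_{12}(r)=\rho(x,y,r_0+r).$$
As before, Lemma \ref{lem:hankel} applies, now with $\nu_1=G_x$ and $\mathrm{d}\nu_2=e^{-2wr_0}\dd G_y$. It gives $|\rho(x,y,r_0+r)|\le\rho_\infty(x,y,r_0+r)$. This proves Theorem \ref{thm:main}.

\emph{Proof of Proposition \ref{prop:compare}.} Let $f_{x,v}(w)=\sqrt{x/(\pi vw)}\,e^{-xw/v}$, whose Laplace transform is $(1+vr/x)^{-1/2}$. Then $G_x$ has density $g_x=\int f_{x,v}\dd F(v)$, and a gamma integral gives
$$\rho^F(x,y,r)=\int_0^\infty e^{-wr}\int\sqrt{f_{x,v}(w)f_{y,v}(w)}\dd F(v)\dd w .$$
By the Cauchy--Schwarz inequality, the inner integral is at most $\sqrt{g_x(w)g_y(w)}$. Equality holds exactly when $f_{x,v}(w)/f_{y,v}(w)=\sqrt{x/y}\,e^{-(x-y)w/v}$ is $F$-almost surely constant in $v$. For $x\ne y$ and $w>0$, this happens if and only if $F$ is a point mass.

\section{Proof of Theorem \ref{thm:grid}}\label{app:grid}

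Let $\bar u=\sqrt{\bar a}$. Since $\nabla\bar u$ is uniformly continuous, a Riemann sum shows that $\EE(\sqrt{a_n})\to I$. The case $I<E$ thus follows from Theorem \ref{thm:main}.

Assume $I>E$. Below, $C$ denotes constants independent of $n$. For vertices $i,j$, let $z_i=(i-(1/2,1/2))/n$, $u_i=\bar u(z_i)$ and
$$B_{ij}=\frac{u_i^2+u_j^2}{2}-\frac{(u_i-u_j)^2}{E}+\dR(i,j)\ \ge\ \min\bar a+\dR(i,j).$$
As $K_n(i,j)=(u_iu_j)^\lambda B_{ij}^{-\lambda}$, it suffices to find a vector $c$ with $\sum c_ic_jB_{ij}^{-\lambda}<0$.

\emph{Step 1: the test vector.} Let $\Lambda$ be the graph Laplacian of the grid and $g$ its pseudoinverse, so that $\dR(i,j)=g_{ii}+g_{jj}-2g_{ij}$. For $k\in\{0,\dots,n-1\}^2$, sampling $\cos(\pi k_1\,\cdot)\cos(\pi k_2\,\cdot)$ at the points $z_i$ and normalizing gives an orthonormal eigenbasis $\psi_k$ of $\Lambda$. The eigenvalues are
$$\omega_k=4\sin^2\frac{\pi k_1}{2n}+4\sin^2\frac{\pi k_2}{2n},\qquad 4|k|^2\le n^2\omega_k\le\pi^2|k|^2 .$$
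Cosine polynomials are dense in the Sobolev space $H^1((0,1)^2)$, and $I^2/E-I>0$. Approximating $\bar u$, we can therefore fix a cosine polynomial $\bar v$ with
$$\delta=\frac1E\Big(\int\nabla\bar u\cdot\nabla\bar v\Big)^2-\int|\nabla\bar v|^2>0 .$$
Put $v_i=\bar v(z_i)$ and $c=\Lambda v$. Then $\sum c_i=0$, and $|c_i|\le C/n^2$ by the bound on $\omega_k$. Moreover,
\begin{equation}\label{first}
\sum_{i,j}c_ic_jB_{ij}=\frac2E(u^\top\Lambda v)^2-2v^\top\Lambda v\longrightarrow2\delta .
\end{equation}

\emph{Step 2: concentration of the distances.} For $k\ne0$ let $b_k=1/(n^2\omega_k)$, and put $L_n=2\sum_{k\ne0}b_k$, which is of order $\log n$. We claim that
\begin{equation}\label{conc}
n^{-4}\sum_{i,j}(B_{ij}-L_n)^2\le C .
\end{equation}
First, $n^{-4}\sum g_{ij}^2=\sum b_k^2\le C$. Next, let $\chi_0=0$ and $\chi_p(l)=\cos(2\pi p(l-1/2)/n)$ for $1\le p<n$. Squaring the cosines gives
$$g_{ii}=\sum_{k\ne0}\frac{\psi_k(i)^2}{\omega_k}=\sum_{k\ne0}b_k\,[1+\chi_{k_1}(i_1)]\,[1+\chi_{k_2}(i_2)] .$$
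Under the uniform law on $\{1,\dots,n\}$, the Gram matrix of $\chi_1,\dots,\chi_{n-1}$ has entries $(1_{p=q}-1_{p+q=n})/2$, so its norm is at most one. The root mean square of $g_{ii}-L_n/2$ over the vertices is therefore at most
$$2\Big[\sum_{k_1\ge1}\Big(\sum_{k_2\ge0}b_k\Big)^2\Big]^{1/2}+\Big[\sum_{k\ne0}b_k^2\Big]^{1/2}.$$
This is bounded, because $\sum_{k_2}b_k\le C/k_1$. Since $B_{ij}-\dR(i,j)$ is bounded too, (\ref{conc}) follows.

\emph{Step 3: linearization.} The Nash-Williams inequality \citep[Section 2.5]{LP} bounds $\dR(i,j)$ from below by the sum of the reciprocal sizes of any disjoint edge cuts separating $i$ from $j$. The boundaries of the squares centered at $i$ give
$$\dR(i,j)\ge\sum_{0\le l<|i-j|_\infty}\frac1{8l+4}\ge\frac18\log|i-j|_\infty,\qquad i\neq j .$$
Hence there is $\eta\in(0,1)$, independent of $n$, such that $B_{ij}\ge\eta L_n$ whenever $|i-j|_\infty\ge\sqrt n$. Write
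$$B_{ij}^{-\lambda}=L_n^{-\lambda}-\lambda L_n^{-\lambda-1}(B_{ij}-L_n)+R_{ij}.$$
If $B_{ij}\ge\eta L_n$, Taylor's theorem gives $|R_{ij}|\le CL_n^{-\lambda-2}(B_{ij}-L_n)^2$. There are $O(n^3)$ other pairs. They satisfy $\min\bar a\le B_{ij}\le L_n$, so $|R_{ij}|\le C$. Combining these bounds with Step 1 and (\ref{conc}), we obtain
$$\sum_{i,j}c_ic_jB_{ij}^{-\lambda}=-\lambda L_n^{-\lambda-1}\,[2\delta+o(1)]+O(L_n^{-\lambda-2})+O(1/n),$$
which is negative for all large $n$.

\section{Proofs of Theorem \ref{thm:cone} and Propositions \ref{prop:sum} and \ref{prop:rep}}\label{app:cone}

When $u\in H^1(\LL)$, we write $e=\EE(u)$ and $m=\mu(u)$.

\emph{(a) implies (b).} It suffices to show that $D$ is a variogram. This is clear if $u$ is constant. Otherwise, let $\theta$ be a real root of $e\theta^2-2m\theta+\tau=0$ and put $\Psi_s=\Phi_s+\theta u$. By (\ref{repro}),
$$\EE(\Psi_s)=\tau+2\theta[u(s)-m]+\theta^2e=2\theta u(s).$$
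Since $\EE(\Psi_s-\Psi_t)=\dR(s,t)$, it follows that
\begin{equation}\label{inversion}
\EE\Big(\frac{\Psi_s}{u(s)}-\frac{\Psi_t}{u(t)}\Big)=\frac{2\theta}{u(s)}+\frac{2\theta}{u(t)}-\frac{2\theta u(s)+2\theta u(t)-\dR(s,t)}{u(s)u(t)}=D(s,t).
\end{equation}
Thus $D$ is a variogram. Equation (\ref{inversion}) is the classical formula for inversion in a sphere, here centered at the point $-\theta u$ of $\mathcal H$.

\emph{(b) implies (c).} Take $\varphi(r)=e^{-r}$.

\emph{(c) implies (a).} The functions $c\,[1-\varphi(D/c)]$ are variograms, and they converge to $-\varphi'(0)D$ as $c\to\infty$. A profile has $\varphi'(0)<0$, so $D$ is a variogram.

For a finitely supported signed measure $\sigma=\sum\sigma_i\delta_{s_i}$, put $\sigma(f)=\sum\sigma_if(s_i)$ and $\Phi_\sigma=\sum\sigma_i\Phi_{s_i}$. By (\ref{sphere}),
$$Q(\sigma):=\tau\,\sigma(1)^2-\EE(\Phi_\sigma)=\frac12\sum_{i,j}\sigma_i\sigma_j\dR(s_i,s_j).$$
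The variogram inequality for $D$, with weights $\sigma_iu(s_i)$, says that
\begin{equation}\label{star}
\sigma(u)=0\quad\Longrightarrow\quad Q(\sigma)\le0 .
\end{equation}
Let $T\sigma=(\sigma(1),\Phi_\sigma)\in\mathbb R\oplus\mathcal H$, so that $Q(\sigma)$ is a continuous function of $T\sigma$. The range of $T$ is dense. Indeed, if $(p,v)$ is orthogonal to it, then $p+v(s)-\mu(v)=0$ for all $s$, so $v$ is constant and $p=0$.

We claim that $|\sigma(u)|\le C\|T\sigma\|$ for some constant $C$. If not, there are $\sigma^{(n)}$ with $\sigma^{(n)}(u)=1$ and $T\sigma^{(n)}\to0$. Take $\sigma=\delta_s+\delta_t$ with $s\ne t$, for which $Q(\sigma)=\dR(s,t)>0$. Then $\sigma-\sigma(u)\sigma^{(n)}$ violates (\ref{star}) for large $n$, which proves the claim.

By the Riesz representation theorem, there is $(p,v)\in\mathbb R\oplus\mathcal H$ with $\sigma(u)=p\,\sigma(1)+\EE(v,\Phi_\sigma)$ for all $\sigma$. Taking $\sigma=\delta_s$ gives $u=p+v-\mu(v)$, so $u\in H^1(\LL)$. By (\ref{repro}), we then have $\sigma(u)=m\,\sigma(1)+\EE(u,\Phi_\sigma)$.

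If $e=0$, inequality (\ref{cone}) is trivial. Otherwise, choose $\sigma^{(n)}$ with $T\sigma^{(n)}\to(1,-mu/e)$. Then $\sigma^{(n)}(u)\to0$. Subtracting $\sigma^{(n)}(u)\delta_s/u(s)$, for a fixed site $s$, makes $\sigma^{(n)}(u)$ zero without changing the limit of $T\sigma^{(n)}$. Passing to the limit in (\ref{star}) gives $\tau-m^2/e\le0$, which is (\ref{cone}).

\emph{Proof of Proposition \ref{prop:sum}.} By Theorem \ref{thm:cone} we may assume $e>0$. Let $\Pi_s$ be the projection of $\Phi_s$ onto the orthogonal complement of $u$ in $\mathcal H$. By (\ref{repro}) and (\ref{sphere}),
$$B(s,t):=u(s)u(t)+\dR(s,t)=\Big\{u(s)u(t)+2\tau-\frac2e[u(s)-m][u(t)-m]\Big\}-2\EE(\Pi_s,\Pi_t).$$
The term in braces is a bilinear form in $(u(s),1)$ and $(u(t),1)$, whose matrix satisfies
$$\det\begin{pmatrix}1-2/e&2m/e\\2m/e&2\tau-2m^2/e\end{pmatrix}=\frac{2\tau}{e}\Big(e-2-\frac{m^2}{\tau}\Big)\le0 .$$
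So the form has at most one positive eigenvalue. Hence $B(s,t)=f(s)f(t)-P(s,t)$, with $f$ continuous and $P$ positive semidefinite.

We conclude by a standard argument for kernels with one positive square \citep[cf.][]{Bap}. Since $B(s,s)>0$, we have $f(s)^2>P(s,s)$. As $\LL$ is connected, we may take $f>0$, and then $|P(s,t)|<f(s)f(t)$. Therefore
$$[1+D(s,t)]^{-\lambda}=\Big(\frac{u(s)u(t)}{f(s)f(t)}\Big)^{\lambda}\sum_{k\ge0}\binom{\lambda+k-1}{k}\Big(\frac{P(s,t)}{f(s)f(t)}\Big)^k,$$
which is positive semidefinite by the Schur product theorem.

\emph{Proof of Proposition \ref{prop:rep}.} The variable $Y(s)$ is the image of $\Psi_s/u(s)$ under the isometry, so the first claim is (\ref{inversion}). Averaging over $\Theta$ shows that the cosine field has mean zero and covariance $\mathrm E\cos(\sqrt{2W}\,[Y(s)-Y(t)])$. This equals $\mathrm E\,e^{-WD(s,t)}=\varphi(D(s,t))$.

\section{Proof of Theorem \ref{thm:rough}}\label{app:rough}

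Let $X$ be a centered GRF with the given correlation function, and suppose that $\EE(\sqrt a)=\infty$. As $a$ is positive and continuous, it fails to be in $H^1$ on some segment. By bisection, this segment contains nested closed intervals $J_k$, shrinking to a point $s_0$, with $a\notin H^1(J_k)$.

For a partition $z_0<\dots<z_n$ of $J_k$, put
$$h_i=z_i-z_{i-1},\qquad \delta_i=a(z_i)-a(z_{i-1}),\qquad S=\sum_i\delta_i^2/h_i .$$
By a lemma of \citet{Riesz}, a function belongs to $H^1$ of an interval if and only if these sums are bounded over all partitions. We can therefore choose a partition with $S\ge k$. Let $c_i=\delta_i/(h_iS)$. Then
\begin{equation}\label{weights}
c_i\delta_i\ge0,\qquad\sum_ic_i\delta_i=1,\qquad\sum_ic_i^2h_i=\frac1S,\qquad\sum_i|c_i|h_i\le\sqrt{\frac{|J_k|}{S}} .
\end{equation}
Put $\Delta_i=X(z_i)-X(z_{i-1})$ and $Z_k=\sum_ic_i\Delta_i$. Below, subscripts on $\rho$ denote partial derivatives, and the constants do not depend on $k$.

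We first show that $\mathrm{var}\,Z_k\to0$. Since $\rho(x,y,0)=1$, we have $\mathrm{var}\,\Delta_i\le Ch_i$. For $i<j$, the covariance of $\Delta_i$ and $\Delta_j$ is the integral over $(p,q)\in[0,1]^2$ of
$$\partial_p\partial_q\,\rho\big(a(z_{i-1})+p\delta_i,\ a(z_{j-1})+q\delta_j,\ \dR(z_{i-1}+ph_i,\,z_{j-1}+qh_j)\big).$$
By (\ref{edge}), the last argument is a polynomial in $(p,q)$ with values in $[0,|J_k|]$. Hence
$$|\mathrm{cov}(\Delta_i,\Delta_j)|\le\epsilon_k|\delta_i\delta_j|+C\big(|\delta_i|h_j+h_i|\delta_j|+h_ih_j\big),$$
where $\epsilon_k$ is the supremum of $|\rho_{xy}(x,y,r)|$ over $x,y\in[\min a,\max a]$ and $r\le|J_k|$. We have $\epsilon_k\to0$, because $\rho_{xy}(x,y,0)=0$. By (\ref{weights}), $\mathrm{var}\,Z_k\le\epsilon_k+Ck^{-1/2}\to0$.

Now fix $t\in\LL$. Since $|\dR(z_i,t)-\dR(z_{i-1},t)|\le h_i$, the mean value theorem gives
$$\mathrm{cov}(\Delta_i,X(t))=\rho_x\big(\xi_i,a(t),\dR(z_i,t)\big)\,\delta_i+O(h_i),$$
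with $\xi_i$ between $a(z_{i-1})$ and $a(z_i)$. By (\ref{weights}) and continuity, $\mathrm{cov}(Z_k,X(t))$ converges to $\rho_x(a(s_0),a(t),\dR(s_0,t))$. As $\mathrm{var}\,Z_k\to0$, we conclude that
$$\rho_x\big(a(s_0),a(t),\dR(s_0,t)\big)=0\qquad\text{for every }t\in\LL .$$
We also have $\rho_x(x,y,0)=0$ for all $x,y$. Dividing by $\dR(s_0,t)$ and letting $t\to s_0$ therefore gives $\rho_{xr}(a(s_0),a(s_0),0)=0$.

On the other hand, $\rho_r(x,x,0)=\varphi'(0)/x$. Differentiating in $x$ and using the symmetry of $\rho$ gives $\rho_{xr}(x,x,0)=-\varphi'(0)/(2x^2)$. This is nonzero for every profile, a contradiction.

\end{document}
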